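# Scale-Free Resampling for Continuing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior sampling agent in a continuing environment must decide how long to keep each sampled model. Continuing PSRL, due to Xu, Dong and Van Roy, leaves this decision to a clock that ignores the data. We ask which such clocks give Bayesian regret of the optimal order $\sqrt{\tau T}$ for every horizon $T$ and every bound $\tau$ on the reward averaging times of policies. Up to factors polynomial in $\log T$ and the numbers $S$ and $A$ of states and actions, we characterize them: at every scale $n$, about $\sqrt{T/n}$ samples must be kept for at least $n$ steps. One such clock discards a sample of age $j$ with probability $1/(2j)$, and no other constant in $(0,1)$ can replace the $1/2$. Another attains regret $\tilde O(S\sqrt{A\tau T})$. In contrast, every monotone discount schedule for Continuing PSRL misses the optimal order by a polynomial factor. If only the optimal policy has a bounded averaging time, no clock suffices. There we restore the same rates with a test on observed rewards, which improves the bound for Continuing PSRL by a factor $\sqrt\tau$ and still uses no visitation counts.

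## 1 Introduction

Posterior sampling for reinforcement learning (PSRL) explores by drawing a model from the posterior and acting for a while as if it were true (Osband et al., 2013). An episodic environment tells the agent when to draw again. In a continuing environment the designer has to decide. A sample dropped too early cannot carry out a long plan, and a wrong sample kept too long wastes time.

Xu et al. (2024) showed that this decision can be made without looking at the data. Their algorithm, Continuing PSRL, redraws with probability $1-\gamma$ per step and plans with discount factor $\gamma$. For $1-\gamma=\sqrt{SA/T}$ they bound its Bayesian regret by $\tilde O(\tau S\sqrt{AT})$. The rule needs no visitation counts, which suits large problems. However, it commits the agent to one time scale, which must grow with $T$. The bound is also linear in $\tau$, whereas the minimax lower bound scales as $\sqrt{\tau T}$ (Jaksch et al., 2010). Tuning to $\tau$ is unappealing, since one seldom knows which averaging times an expressive prior allows.

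We call any data-independent resampling rule a *clock*, and we ask which clocks give regret of order $\sqrt{\tau T}$ for all $\tau$ and $T$ at once. Let $G(n,T)$ be the number of samples kept for at least $n$ of the first $T$ steps. Each change of plan can cost $\tau$, so regret can be as large as $\tau G(\tau,T)$. A model with prior probability $1/G(\tau,T)$ may never be tested properly, so regret can also be as large as $T/G(\tau,T)$. These two costs suggest that
$$G(n,T)\approx\sqrt{T/n}\qquad\text{for all }n\le T$$
is necessary. We prove that it is both necessary and sufficient. The resampling times must therefore resemble a fractal of dimension one half, such as the zero set of a random walk. In particular, the agent must sometimes keep a single sample for a period comparable to its whole past.

Earlier rules use one time scale at a time or consult the data. Ouyang et al. (2017) obtain $\tilde O(\tau S\sqrt{AT})$ using visitation counts. Theocharous et al. (2017) double the duration of each sample under additional assumptions. The closest result is that of Tang et al. (2026), who bound the regret of any deterministic schedule through its number of samples and its longest duration. This gives $\tilde O(\tau SA\sqrt T)$ for linearly growing durations, but it is vacuous for the clocks above. Goo and Hong (2026) prove leading-order minimax bounds for PSRL in episodic problems, where no clock is needed. Count-based optimistic algorithms attain the leading term $\tilde O(\sqrt{\tau SAT})$ in continuing problems (Boone and Zhang, 2024; Zamir et al., 2026). We match their order in $\tau$ and $T$, but not in $S$.

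Schedules with many scales are known elsewhere. They include the universal restart sequence of Luby et al. (1993), power-law action repeats (Dabney et al., 2021), and resetting a diffusive search at a rate inversely proportional to its age (Kuśmierz and Toyoizumi, 2019). Our clocks borrow their form from these works. The new results are the regret guarantees and the exponent that regret forces. The sequence of Luby et al. spends equal time on each scale and violates our condition.

## 2 Problem Formulation

We use the model of Xu et al. (2024). An environment $\mathcal E=(\mathcal A,\mathcal S,\rho)$ is a finite, weakly communicating Markov decision process whose transition law $\rho$ is drawn from a prior. The initial state and the reward function are known, and $R_{t+1}=r(S_t,A_t)\in[0,1]$. The history through $S_t$ is $\mathcal H_t$.

Policies are deterministic and stationary, with transition matrix $P_\pi$ and reward vector $r_\pi$. Let $\pi^*_{\mathcal E}$ be the first Blackwell-optimal policy in a fixed ordering, so that it is optimal for all discount factors close to one.

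**Regret.** With $\lambda_{*,\mathcal E}$ the optimal average reward,
$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}(\lambda_{*,\mathcal E}-R_{t+1}).$$

**Reward averaging time.** Following Dong et al. (2022), a policy $\pi$ has averaging time at most $\tau$ if there is a number $\lambda_{\pi,\mathcal E}$ such that
$$\Big|\mathbb E_\pi\Big[\sum_{t<n}R_{t+1}\,\Big|\,\mathcal E,S_0=s\Big]-n\lambda_{\pi,\mathcal E}\Big|\le\tau\qquad\text{for all }n\text{ and }s.\tag{1}$$

**Definition 2.1.** $\Omega(\tau)$ is the class of environments in which every policy satisfies (1). The larger class $\Omega_*(\tau)$ requires (1) only of $\pi^*_{\mathcal E}$.

Every unichain environment lies in some $\Omega(\tau)$, and $\tau$ can be far smaller than the mixing time. The class $\Omega_*(\tau)$ is the bounded-span setting of Ouyang et al. (2017) and Xu et al. (2024).

We use three standard facts (Puterman, 1994), with $\mathrm{sp}(h)=\max h-\min h$. First, under (1) the bias $h$ of $\pi$ has $\mathrm{sp}(h)\le2\tau$ and solves
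$$\lambda_{\pi,\mathcal E}+h=r_\pi+P_\pi h.\tag{2}$$
Second, any solution of (2) gives (1) with $\tau=\mathrm{sp}(h)$. Third, the bias $h_*$ of $\pi^*_{\mathcal E}$ satisfies
$$\lambda_{*,\mathcal E}+h_*\ge r_\pi+P_\pi h_*\qquad\text{for every }\pi.\tag{3}$$

For a given agent, $\mathcal R(\tau,T)$ is the supremum of $\mathbb E[\mathrm{Regret}(T)]$ over problems with at most $S$ states, at most $A$ actions, and a prior supported on $\Omega(\tau)$. We define $\mathcal R_*(\tau,T)$ in the same way for $\Omega_*(\tau)$. Throughout, $S,A,T\ge2$ and $\tau\ge1$ are integers, and
$$\iota=\log(2SAT),\qquad J=\lceil\log_2(2T)\rceil.$$
The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\iota$.

## 3 Posterior Sampling with a Clock

A *clock* is a sequence $L_1,L_2,\dots$ in $\{1,2,\dots\}\cup\{\infty\}$. It may have any joint law, but it is independent of the environment and of the randomness in transitions and posterior draws. Pseudo-episode $k$ starts at $t_k=L_1+\dots+L_{k-1}$.

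For a horizon $T$, let $K$ be the number of $k$ with $t_k<T$. Put $\ell_k=\min\{L_k,T-t_k\}$ and $E_k=\{t_k,\dots,t_k+\ell_k-1\}$. For real $n\ge1$, define
$$G(n,T)=\#\{k\le K:\ell_k\ge n\}.$$
Note that $\sum_{k\le K}\min\{\ell_k,\tau\}=\sum_{n=1}^\tau G(n,T)$.

**Age clocks.** For $\alpha\in(0,1)$, the *$\alpha$-age clock* ends a pseudo-episode after its $j$-th step with probability $\alpha/j$. The lengths are independent, with $\mathbb P(L\ge j)=\prod_{i<j}(1-\alpha/i)=\Theta(j^{-\alpha})$. For $\alpha=1/2$, the variable $2L$ has the law of the return time of a simple random walk, and
$$\frac1{2\sqrt j}\le\mathbb P(L\ge j)\le\frac1{\sqrt j}.\tag{4}$$

**Ruler clocks.** Let $2^{\nu(i)}$ be the largest power of two dividing $i$. The *$b$-ruler clock* takes the sequence $4^{\nu(i)}=1,4,1,16,1,4,1,64,\dots$ and repeats each term $b$ times.

### 3.1 The Algorithms

> **Algorithm 1 (PSRL with a clock).** For $k=1,2,\dots$:
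> 1. Draw $\mathcal E^k$ from the posterior given $\mathcal H_{t_k}$.
> 2. Follow $\pi_k=\pi^*_{\mathcal E^k}$ for $L_k$ steps.

Unlike Continuing PSRL, this agent does not tie its planning horizon to the clock. Short pseudo-episodes thus test the same kind of policy that long ones will use.

For $\Omega_*(\tau)$ we also compare realized rewards with those the sample promises. Maillard et al. (2013) used a test of this kind for model selection.

> **Algorithm 2 (age clock with a reward test).** The input is a cap $B\in\{1,2,\dots\}\cup\{\infty\}$. For $k=1,2,\dots$:
> 1. Draw $\mathcal E^k$ from the current posterior. Compute $\pi_k=\pi^*_{\mathcal E^k}$, with average reward $\lambda_k$ and bias $h_k$ in $\mathcal E^k$. Set $H_k=\max\{1,\mathrm{sp}(h_k)\}$.
> 2. Follow $\pi_k$. After $j$ steps, let $Y_j$ be $j\lambda_k$ minus the reward collected in those steps.
> 3. End the pseudo-episode if $Y_j>8\sqrt{H_k\,j\log(2j)}$ or $j=B$. Otherwise, end it with probability $1/(2j)$.

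With $B=\infty$, this rule uses none of $S$, $A$, $\tau$, $T$, or the current time.

## 4 Main Results

Call a clock *universal* if there is a constant $c$ such that Algorithm 1 satisfies
$$\mathcal R(\tau,T)\le(SA\log 2T)^c\sqrt{\tau T}\qquad\text{for all }S,A,\tau,T.$$

**Theorem 4.1.** *Let $X(n,T)=(1+G(n,T))\sqrt{n/T}$. A clock is universal if and only if there is a constant $c'$ such that*
$$\mathbb E\Big[X(n,T)+\frac1{X(n,T)}\Big]\le(\log 2T)^{c'}\qquad\text{for all }T\ge2\text{ and }n\in\{1,\dots,T\}.\tag{5}$$

Informally, the $j$-th longest pseudo-episode must last about $T/j^2$ steps. The next theorem gives explicit universal clocks and the cost of a wrong exponent.

**Theorem 4.2.** *Let $\tau\le T$.*

*(i) For the $\alpha$-age clock, with constants depending on $\alpha$,*
$$\mathcal R(\tau,T)=\tilde O\big(S^2A\,T(\tau/T)^{\min\{\alpha,1-\alpha\}}\big).$$
*If $S>J$ and $\tau\ge5J$, then also $\mathcal R(\tau,T)=\tilde\Omega\big(T(\tau/T)^{\min\{\alpha,1-\alpha\}}\big)$. This clock is universal exactly when $\alpha=1/2$.*

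*(ii) The $1$-ruler clock is universal. The $S^2A$-ruler clock has $\mathcal R(\tau,T)=\tilde O(S\sqrt{A\tau T})$.*

Xu et al. (2024) propose to increase the discount factor over time. At time $t$ their agent then resamples with probability $1-\gamma_t$ and, if it does, plans with $\gamma_t$. No such schedule attains these rates.

**Theorem 4.3.** *Let $S>J$, and run Continuing PSRL with any deterministic nondecreasing sequence $\gamma_t\in[0,1)$, which may depend on $S$, $A$ and $T$. Suppose $\kappa\ge1$ and $\mathcal R(\tau,t)\le\kappa\sqrt{\tau t}$ for all $\tau$ and all $2\le t\le T$. Then $\kappa\ge c\,T^{1/6}/\log T$ for an absolute constant $c>0$.*

On the larger class $\Omega_*(\tau)$, no clock is universal.

**Theorem 4.4.** *For $S\ge3$, every clock and every integer $n\ge1$, Algorithm 1 satisfies*
$$\mathcal R_*(7n,T)\ge\mathcal R(7n,T)\ge\frac{0.3\,nT}{n+11\,\mathcal R_*(1,T)+12}.$$

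Thus a clock with regret $\tilde O(\sqrt T)$ on $\Omega_*(1)$ has regret $\tilde\Omega(\min\{\tau\sqrt T,T\})$ on $\Omega_*(\tau)$ for $\tau\ge7$. The reward test removes this obstruction.

**Theorem 4.5.** *With $B=\infty$, Algorithm 2 satisfies $\mathcal R_*(\tau,T)=\tilde O(S^2A\sqrt{\tau T})$. With $B=\lceil T/(S^2A)\rceil$, it satisfies $\mathcal R_*(\tau,T)=\tilde O(S\sqrt{A\tau T})$.*

The second bound uses the same assumption and the same inputs $S,A,T$ as the bound $\tilde O(\tau S\sqrt{AT})$ of Xu et al. (2024). It does not conflict with the frequentist lower bound of Zamir et al. (2026) for unknown span, because here the samples come from a correct prior.

## 5 Analysis

We rely on *posterior matching* (Osband et al., 2013; Russo and Van Roy, 2014). Given the clock and everything the agent has seen or drawn before sampling $\mathcal E^k$, the environments $\mathcal E$ and $\mathcal E^k$ are independent and identically distributed.

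For distributions $p$ and $q$, write $D(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. Our first lemma says that rewards can fall well short of a model's prediction only along a trajectory on which that model is wrong in Hellinger distance.

**Lemma 5.1.** *Let $P,P'$ be transition matrices on $\mathcal S$, and put $D(s)=D(P_{s\cdot},P'_{s\cdot})$. Suppose $f\le1$ and $f\le P'u-u$, where $\mathrm{sp}(u)\le H$ and $H>0$. Let $\epsilon,\delta\in(0,1]$. For the chain with matrix $P$ and any initial state, with probability at least $1-\delta$,*
$$\sum_{t<n}f(S_t)\le\epsilon n+\frac H\epsilon\Big(6\sum_{t<n}D(S_t)+\log\frac2{\delta^2}\Big)\qquad\text{for all }n.$$

*Proof.* Let $\eta=\epsilon/H$ and $\phi=1+\eta(\max u-u)$, so that $1\le\phi\le1+\epsilon$. Since $f\le1$, we have $f/\phi\ge f-\epsilon$. Hence
$$P'\phi\le\phi-\eta f\le\phi\,e^{-\eta(f-\epsilon)}.$$

Fix $s$, and put
$$x_y=\sqrt{\phi(y)/(P'\phi)(s)}-1,\qquad v_y=\sqrt{P'_{sy}},\qquad z_y=\sqrt{P_{sy}}-v_y.$$
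Then $x_y\le1$. The identity $\sum_yv_y^2(1+x_y)^2=1$ gives $\sum_yv_y^2x_y=-\frac12\sum_yv_y^2x_y^2$. Therefore
$$\sum_yP_{sy}x_y=\sum_y\big(-\tfrac12v_y^2x_y^2+2v_yx_yz_y+z_y^2x_y\big)\le3D(s).$$
It follows that $P\sqrt\phi\le e^{3D}\sqrt{P'\phi}$. Thus
$$\sqrt{\phi(S_n)}\,\exp\sum_{t<n}\Big(\frac\eta2\big(f(S_t)-\epsilon\big)-3D(S_t)\Big)$$
is a nonnegative supermartingale with initial value at most $\sqrt2$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $\sqrt2/\delta$. Taking logarithms proves the claim. ∎

Define $n_\epsilon=832\,\tau/\epsilon^2$.

**Lemma 5.2.** *Let $\mathcal E,\mathcal E'\in\Omega(\tau)$ and $\epsilon\in(0,1]$, and suppose $|\lambda_{\pi,\mathcal E'}-\lambda_{\pi,\mathcal E}|\ge\epsilon/2$. If $\pi$ runs in $\mathcal E$ for $n\ge n_\epsilon$ steps from any state, then with probability at least $1/2$,*
$$\sum_{t<n}D\big(\rho(\cdot|S_t,A_t),\rho'(\cdot|S_t,A_t)\big)\ge1.$$

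*Proof.* Let $(P,\lambda,h)$ and $(P',\lambda',h')$ describe $\pi$ in the two environments, and let $\sigma$ be the sign of $\lambda'-\lambda$. We apply Lemma 5.1 twice, with accuracy $\epsilon/8$, $H=2\tau$ and $\delta=1/4$. The first application uses the pair $(P,P')$ with $f=\sigma(\lambda'-r_\pi)$ and $u=\sigma h'$. The second uses the pair $(P,P)$ with $f=\sigma(r_\pi-\lambda)$ and $u=-\sigma h$. Both are valid by (2).

Adding the conclusions and using $2\log32<7$, with probability at least $1/2$,
$$\frac{\epsilon n}2\le\frac{\epsilon n}4+\frac{16\tau}\epsilon\Big(6\sum_{t<n}D(S_t)+7\Big).$$
For $n\ge n_\epsilon$ the bracket is then at least $13$. ∎

**Confidence sets.** Counts appear only in the analysis. Let $N_t(x)$ be the number of visits to the pair $x=(s,a)$ before time $t$. Let $\hat\rho_t(\cdot|x)$ be the empirical transition law, taken to be uniform if $N_t(x)=0$. With $\beta=8S\iota$, define the decreasing sets
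$$\mathcal M_t=\Big\{\mathcal E':D\big(\rho'(\cdot|x),\hat\rho_u(\cdot|x)\big)\le\frac\beta{1+N_u(x)}\text{ for all }x\text{ and all }u\le t\Big\}.$$
Call pseudo-episode $k$ *informative* if
$$\sum_{t\in E_k}\frac1{1+N_{t_k}(S_t,A_t)}\ge\frac1{4\beta}.$$

**Lemma 5.3.** *The following hold for any agent.*

*(i) $\mathbb P(\mathcal E\notin\mathcal M_T)\le T^{-2}$.*

*(ii) If two members of $\mathcal M_{t_k}$ satisfy $\sum_{t\in E_k}D(\rho(\cdot|S_t,A_t),\rho'(\cdot|S_t,A_t))\ge1$, then $k$ is informative.*

*(iii) At most $d:=40S^2A\iota^2$ pseudo-episodes $k\le K$ are informative.*

The proof is in Appendix E.

A universal clock has pseudo-episodes of length nearly $T$, so we cannot afford to write off even one of them. Instead we show that the probability of drawing a poorly understood policy can only decrease with time. The many short pseudo-episodes then protect the few long ones.

**Proposition 5.4.** *For every clock, Algorithm 1 satisfies*
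$$\mathcal R(\tau,T)\le1+\sum_{n=1}^\tau\mathbb E\,G(n,T)+\sum_{t=1}^T\int_0^1\mathbb E\min\Big\{1,\frac{3d}{G(n_\epsilon,t)}\Big\}\,\mathrm d\epsilon.$$

*Proof.* Condition on the clock. Define the width
$$w_t(\pi)=\sup\{\lambda_{\pi,\mathcal E'}-\lambda_{\pi,\mathcal E''}:\mathcal E',\mathcal E''\in\mathcal M_t\cap\Omega(\tau)\},$$
and set it to zero if the set is empty. The width lies in $[0,1]$, is a function of $\mathcal H_t$, and is nonincreasing in $t$.

By (1), the expected regret of pseudo-episode $k$ is at most
$$\min\{\ell_k,\tau\}+\ell_k\,\mathbb E[\lambda_{*,\mathcal E}-\lambda_{\pi_k,\mathcal E}].$$
Put $a_k(\epsilon)=\mathbb P(w_{t_k}(\pi_k)>\epsilon)$. Posterior matching and Lemma 5.3(i) give
$$\mathbb E[\lambda_{*,\mathcal E}-\lambda_{\pi_k,\mathcal E}]=\mathbb E[\lambda_{\pi_k,\mathcal E^k}-\lambda_{\pi_k,\mathcal E}]\le2T^{-2}+\int_0^1a_k(\epsilon)\,\mathrm d\epsilon.\tag{6}$$
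Posterior matching also gives $a_k(\epsilon)=\mathbb P(w_{t_k}(\pi^*_{\mathcal E})>\epsilon)$. The policy in this expression does not depend on $k$, so $a_k(\epsilon)$ is nonincreasing in $k$.

Now let $\ell_k\ge n_\epsilon$, and condition on $\mathcal H_{t_k}$, $\mathcal E$ and $\pi_k$. Suppose $w_{t_k}(\pi_k)>\epsilon$ and $\mathcal E\in\mathcal M_{t_k}$. Then some $\mathcal E'\in\mathcal M_{t_k}\cap\Omega(\tau)$ has $|\lambda_{\pi_k,\mathcal E'}-\lambda_{\pi_k,\mathcal E}|>\epsilon/2$. By Lemmas 5.2 and 5.3(ii), $k$ is informative with conditional probability at least $1/2$. Hence $k$ is informative with probability at least $(a_k(\epsilon)-T^{-2})/2$, and Lemma 5.3(iii) yields
$$\sum_{k\le K:\,\ell_k\ge n_\epsilon}a_k(\epsilon)\le2d+1/T\le3d.$$

If $t-1\in E_k$, then the $G(n_\epsilon,t)$ pseudo-episodes counted at horizon $t$ have index at most $k$, and all appear in this sum. By monotonicity, $a_k(\epsilon)\le3d/G(n_\epsilon,t)$. Substitute this into (6), sum over time steps, and average over the clock. ∎

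The next proposition shows that both costs described in the introduction occur. It is proved in Appendix A.

**Proposition 5.5.** *For every clock and every integer $n\ge1$, Algorithm 1 satisfies*
$$\mathcal R(7n,T)\ge0.3\;\mathbb E\sum_{k\le K}\min\{\ell_k,n\}\qquad\text{if }S\ge3,\tag{7}$$
$$\mathcal R(5Jn,T)+5Jn\ge\frac T{54\log(eT)}\;\mathbb E\frac1{1+G(n,T)}\qquad\text{if }S>J.\tag{8}$$
*Inequality (8) also holds if the agent plans with any discount factors in $[0,1)$.*

We will repeatedly use
$$\int_0^1\min\{1,y/\epsilon\}\,\mathrm d\epsilon\le y\log(eT)\qquad\text{for }y\ge1/T.\tag{9}$$

*Proof of Theorem 4.1.* Assume (5), and put $\kappa=(\log2T)^{c'}$. We may take $\tau\le T$, since regret never exceeds $T$. The first sum in Proposition 5.4 is at most $2\kappa\sqrt{\tau T}$.

For real $n\ge1$ and $t\le T$, we have
$$\mathbb E\frac1{1+G(n,t)}\le\kappa\sqrt{2n/t}.$$
This is trivial if $n\ge t$, and otherwise it follows from (5) at $\lceil n\rceil$. Since $\min\{1,3d/G\}\le4d/(1+G)$, the integrand in Proposition 5.4 is at most $\min\{1,y_t/\epsilon\}$ with $y_t=4d\kappa\sqrt{1664\,\tau/t}$. By (9), $\mathcal R(\tau,T)=O(\kappa d\iota\sqrt{\tau T})$, so the clock is universal.

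Conversely, let the clock be universal and let $n\le T$. Inequality (7), with $S=3$ and $A=2$, gives $n\,\mathbb E\,G(n,T)=\tilde O(\sqrt{nT})$. Inequality (8), with $S=J+1$ and $A=2$, gives $T\,\mathbb E[1/(1+G(n,T))]=\tilde O(\sqrt{nT})$. In both cases the hidden factors are powers of $\log2T$, which proves (5). ∎

## 6 Conclusion

When all policies have bounded averaging times, a data-independent resampling rule is optimal across horizons and averaging times exactly when its durations follow an inverse square law. The single coin of Continuing PSRL suffices, provided its bias depends on the age of the sample and the agent plans for average reward. When only the optimal policy has a bounded averaging time, a clock alone does not suffice for this agent, but adding a test on rewards does.

The dependence on $S$ remains open, since our best bound is a factor $\sqrt S$ above the minimax rate. The upper bounds use the size of the state space only through Lemma 5.3, so that lemma is the natural place to start an extension to structured models. We have not tested these clocks with approximate posteriors.

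## A Proof of Proposition 5.5

In all constructions, the state stays unchanged with whatever probability is not assigned. We use a standard renewal fact. If a policy reaches a state $z$ from every state, with hitting time $\sigma_z\ge0$, then its average reward is a constant $\lambda$, and (2) is solved by
$$h(s)=\mathbb E_s\sum_{t<\sigma_z}(R_{t+1}-\lambda).\tag{10}$$
The solution is unique up to an additive constant.

### A.1 The cost of changing plans

There are two *sides*, $1$ and $2$, and a third state $z$. The agent starts on side $1$. Fix a small $\xi>0$. The prior is uniform on two communicating environments $i\in\{1,2\}$, defined as follows.

- On a side, *stay* pays $1$. It leads to $z$ with probability $\xi$ on side $i$, and with probability $4\xi$ on the other side.
- On a side, *move* pays $0$ and leads to the other side with probability $1/n$.
- At $z$, both actions pay $0$ and lead to a uniformly random side with probability $1/n$.

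A policy that moves on both sides never earns reward and has averaging time zero. For the other policies, consider a cycle between consecutive exits from $z$. The table gives the expected numbers of paid and unpaid steps in a cycle.

| Policy stays on | Paid | Unpaid | Unpaid / paid |
|---|---|---|---|
| side $i$ only | $1/\xi$ | $3n/2$ | $1.5\,n\xi$ |
| both sides | $5/(8\xi)$ | $n$ | $1.6\,n\xi$ |
| the other side only | $1/(4\xi)$ | $3n/2$ | $6\,n\xi$ |

So the optimal policy moves to side $i$ and stays there, and all three policies have $1-\lambda\le6n\xi$. Before hitting $z$, each takes at most $1/\xi$ paid steps and $n$ unpaid steps in expectation. By (10), $-n\le h\le6n$. Both environments therefore lie in $\Omega(7n)$ for every $\xi$.

Let $\xi\to0$ with $T$ fixed. Then $\lambda_{*,\mathcal E}\to1$. With probability tending to one, $z$ is not visited by time $T$, and on such histories the posterior tends to the uniform law. In the limit, each sample favors the side that the agent does not occupy with probability $1/2$. The agent then earns nothing until it has crossed or the pseudo-episode ends. The expected duration of this wait is
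$$n\big(1-(1-1/n)^{\ell_k}\big)\ge(1-1/e)\min\{\ell_k,n\}.$$
Since $(1-1/e)/2>0.3$, inequality (7) follows.

### A.2 The cost of too few long trials

We use a slowed version of the chains that illustrate deep exploration (Osband et al., 2019). The states are $0,\dots,J$, and the agent starts at $0$. There is a *good* and a *bad* environment.

- At $s<J$, *quit* pays $1/2$ and leads to $0$.
- At $s<J$, *push* pays $0$ and advances with probability $1/n$. An advance leads to $s+1$, except that in the bad environment an advance from $J-1$ leads to $0$.
- At $J$, both actions pay $1$ and lead to $0$ with probability $1/(4Jn)$.

Both environments are weakly communicating. Every policy reaches $0$ from every state in expected time at most $5Jn$. So (10) gives $\mathrm{sp}(h)\le5Jn$, and both environments lie in $\Omega(5Jn)$.

The good environment has optimal average reward $4/5$. In the bad environment, regret is nonnegative on every path. There, quitting is the only optimal action at $s<J$ for every discount factor.

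Give the good environment prior probability $q\le1/8$. Call an advance from $J-1$ an *exit*. Until the first exit, the posterior equals the prior. To bound the probability of an exit, we may therefore treat all samples as independent draws from the prior.

Condition on the clock, and write $G=G(n,T)$. With probability $(1-q)^G$, every pseudo-episode with $\ell_k\ge n$ draws the bad model. Condition on this event as well. Before the first exit, a bad draw returns the agent to $0$. An exit thus requires $J$ advances within one maximal run of consecutive good draws.

A run starting at a given index consists of exactly $i$ draws with probability at most $q^i$. It then lasts at most $in$ steps, so its number of advances is dominated by a $\mathrm{Binomial}(in,1/n)$ variable $W$. Markov's inequality gives $\mathbb P(W\ge J)\le2^{-J}\mathbb E2^W\le2^{-J}e^i$. The conditional probability of an exit in the first $T$ steps is therefore at most
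$$T\,2^{-J}\sum_{i\ge1}(qe)^i\le\tfrac12.$$

In the good environment, each step up to the first exit has regret at least $0.3$. By (3), the expected regret after the exit is at least $-5Jn$. Hence
$$\mathcal R(5Jn,T)+5Jn\ge0.15\,qT\;\mathbb E(1-q)^G\qquad\text{for all }q\in(0,1/8].$$
Let $y$ be the left side divided by $0.15\,T$, so that $y\ge1/T$. Integrating over $q$ and using (9),
$$\frac18\,\mathbb E\frac1{1+G}\le\int_0^{1/8}\mathbb E(1-q)^G\,\mathrm dq\le\int_0^1\min\{1,y/q\}\,\mathrm dq\le y\log(eT).$$
This proves (8). The only property of the planner we used is that it quits in the bad model. ∎

## B Proof of Theorem 4.2

**Age clocks.** Write $F(j)=\mathbb P(L\ge j)$, and let $n\le T$ be a positive integer. The number $K$ is at most the index of the first length that is at least $T$, so $\mathbb EK\le1/F(T)$. The event $\{k\le K\}$ is independent of $L_k$. Hence
$$\mathbb E\,G(n,T)\le F(n)/F(T)=O\big((T/n)^\alpha\big).\tag{11}$$

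Let $m_j$ be the index of the $j$-th length that is at least $n$. If $G(n,T)<j$, then $\sum_{k\le m_j}\min\{L_k,T\}\ge T$. Markov's inequality and Wald's identity give
$$\mathbb P(G(n,T)<j)\le\frac{j\,\mathbb E\min\{L,T\}}{T\,F(n)}=O\big(j\,(n/T)^\alpha\big).$$
Using this for $j\le T$ and the trivial bound for $j>T$,
$$\mathbb E\frac1{1+G(n,T)}=\sum_{j\ge1}\frac{\mathbb P(G(n,T)<j)}{j(j+1)}=O\big(\iota\,(n/T)^\alpha\big).\tag{12}$$

For the upper bound, put $\alpha'=\min\{\alpha,1/2\}$. By (11), the first sum in Proposition 5.4 is $O(\tau^{1-\alpha}T^\alpha)$. By (12), the integrand is $O\big(d\iota\min\{1,(\tau/(t\epsilon^2))^{\alpha'}\}\big)$, and its integral is $O(d\iota^2(\tau/t)^{\alpha'})$. Summing over $t$ gives $O(d\iota^2\,T(\tau/T)^{\alpha'})$. Both contributions are within the claimed bound.

For the lower bound, take $n=\lfloor\tau/(5J)\rfloor$, and note that $7n\le5Jn\le\tau$. Write $G=G(n,T)$. Jensen's inequality turns (12) and (11) into
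$$1+\mathbb EG=\tilde\Omega\big((T/n)^\alpha\big),\qquad\mathbb E\frac1{1+G}=\tilde\Omega\big((n/T)^\alpha\big).$$
We have $\sum_k\min\{\ell_k,n\}\ge n\max\{1,G\}$. So (7) gives $\mathcal R(\tau,T)=\tilde\Omega(\tau^{1-\alpha}T^\alpha)$, and also $\mathcal R(\tau,T)\ge0.3n$. The latter absorbs the term $5Jn$ in (8) at a logarithmic cost. Then (8) gives $\mathcal R(\tau,T)=\tilde\Omega(\tau^\alpha T^{1-\alpha})$.

For $\alpha\ne1/2$, taking $\tau=5J$, $S=J+1$ and $A=2$ rules out universality.

**Ruler clocks.** The terms with $i<2^m$ have total duration $T_m=b\,2^{m-1}(2^m-1)$. Given $t\ge1$, choose $m\ge0$ with $T_m\le t<T_{m+1}$. Then $2^m>\sqrt{t/(2b)}$, and $2^m\le2\sqrt{t/b}$ if $m\ge1$.

For real $n\ge1$, let $v$ be the least integer with $4^v\ge n$, so that $\sqrt n\le2^v<2\sqrt n$. Counting multiples of $2^v$ gives
$$b\,(2^{m-v}-1)\le G(n,t)\le b\,2^{m+1-v}.$$
Consequently,
$$G(n,t)\le4\sqrt{bt/n}\quad\text{always},\qquad G(n,t)\ge\sqrt{bt/(32n)}\quad\text{if }t\ge32bn.$$
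When $m=0$, the first bound holds because $t<b$ and all lengths so far equal one.

For $b=1$, these bounds give (5). For $b\le d$, they give $\min\{1,3d/G(n,t)\}\le3d\sqrt{32n/(bt)}$ for every $t$, since the right side exceeds one when $t<32bn$. Proposition 5.4 and (9) yield
$$\mathcal R(\tau,T)=O\big(\sqrt{b\tau T}+d\iota\sqrt{\tau T/b}\big).$$
For $b=S^2A$, this is $O(\iota^3S\sqrt{A\tau T})$. ∎

## C Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Write $p_t=1-\gamma_t$. Fix $2\le t\le T$, and let $n=\lceil2/p_{t-1}\rceil\le3/p_{t-1}$. Concentrate the prior on the good environment of Appendix A.2, with $J$ replaced by $1$. This environment lies in $\Omega(5n)$.

Every discount factor $\gamma$ used before time $t$ satisfies $n(1-\gamma)\ge2$. The discounted value of the pushing policy at state $0$ is therefore at most
$$\frac1{1-\gamma}\cdot\frac{\gamma/n}{1-\gamma+\gamma/n}\le\frac1{3(1-\gamma)}.$$
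The quitting policy has value $1/(2(1-\gamma))$. So the agent always quits, and its regret at horizon $t$ is $0.3t$. The hypothesis gives $0.3t\le\kappa\sqrt{15t/p_{t-1}}$, and hence $p_{t-1}\le167\kappa^2/t$.

Summing over $t$ gives $\mathbb E\,G(1,T)\le1+167\kappa^2\log T$. Apply (8) with $n=1$, followed by Jensen's inequality:
$$\kappa\sqrt{5JT}+5J\ge\frac T{54\log(eT)\,(2+167\kappa^2\log T)}.$$
Since $\kappa\ge1$, it follows that $\kappa^3$ is at least a constant multiple of $\sqrt T/\log^{5/2}T$. ∎

*Proof of Theorem 4.4.* Take two states, with the agent starting at $0$. At state $0$, both actions pay $1$ and lead to state $1$ with probability $1/T$. At state $1$, both pay $0$. One action returns to $0$ and the other stays at $1$, and the prior on the returning action is uniform. The optimal average reward is $T/(T+1)$ and the optimal bias has span at most one. Both environments thus lie in $\Omega_*(1)$.

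For each $1\le t<T$, the first visit to state $1$ occurs at time $t$ with probability at least $1/(eT)$. The sample then in use was drawn from the prior, so it is wrong with probability $1/2$. In that case the agent earns nothing for the rest of the pseudo-episode. Regret is at least the number of unpaid steps minus one. Hence
$$\mathcal R_*(1,T)\ge\frac1{4eT}\,\mathbb E\sum_{k\le K}\ell_k(\ell_k-1)-1.$$

Let $\Lambda$ be the length $\ell_k$ of the pseudo-episode containing a uniformly random time in $\{0,\dots,T-1\}$. The last display gives $\mathbb E\Lambda\le11\,\mathcal R_*(1,T)+12$. By Jensen's inequality,
$$\mathbb E\sum_{k\le K}\min\{\ell_k,n\}=T\,\mathbb E\min\Big\{1,\frac n\Lambda\Big\}\ge T\,\mathbb E\frac n{n+\Lambda}\ge\frac{nT}{n+\mathbb E\Lambda}.$$
Now apply (7). ∎

## D Proof of Theorem 4.5

Replacing $B$ by $\min\{B,T\}$ does not affect the first $T$ steps, so assume $B\le T$. In this appendix, $t_k$, $\ell_k$, $E_k$ and $K$ refer to the actual pseudo-episodes of Algorithm 2, truncated at $T$.

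Let $L_k\ge\ell_k$ be the length that the coin and the cap alone would give. Let $\mathcal F_k$ be generated by $\mathcal E$, the past at time $t_k$, and $\mathcal E^k$. Then $L_k$ is independent of $\mathcal F_k$. By (4),
$$\mathbb EL_k\le2\sqrt B,\qquad\mathbb E\sqrt{L_k}\le\sum_{j\le B}\frac1j\le2\iota.\tag{13}$$

Call $k\le K$ *charged* if it is informative, or $\ell_k=B$, or $k=K$. By Lemma 5.3(iii), at most $Q=d+T/B+1$ pseudo-episodes are charged. Put $g_k=(\lambda_k-\lambda_{*,\mathcal E})^+$.

**Probability of being charged.** We claim that if $k\le K$ and $\mathcal E,\mathcal E^k\in\mathcal M_{t_k}$, then
$$\mathbb P(k\text{ is charged}\mid\mathcal F_k)\ge\max\Big\{\frac1{4\sqrt B},\ \frac{g_k}{100\sqrt{\tau\iota}}\Big\}.\tag{14}$$
To prove this, imagine that $\pi_k$ runs forever in $\mathcal E$, independently of $L_k$. Let $D_j$ be the sum of the distances $D$ between the transition laws of $\mathcal E$ and $\mathcal E^k$ over its first $j$ steps.

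First, for each $j$, apply Lemma 5.1 to $\mathcal E$ and $\mathcal E^k$ with
$$f=\lambda_k-r_{\pi_k},\quad u=h_k,\quad H=H_k,\quad\delta=\frac1{8j^2},\quad\epsilon=4\sqrt{H_k\log(2j)/j}.$$
We have $6+\log(128j^4)\le16\log(2j)$. A union bound shows that, with probability at least $3/4$,
$$D_j<1\ \text{ implies }\ Y_j\le8\sqrt{H_k\,j\log(2j)}\qquad\text{for every }j.\tag{15}$$
For those $j$ with $\epsilon>1$, the conclusion holds directly because $Y_j\le j$.

Second, suppose $g=g_k>0$. Apply Lemma 5.1 with $P'=P$, $f=r_{\pi_k}-\lambda_{*,\mathcal E}$, $u=-h_*$, $H=2\tau$, $\epsilon=g/2$ and $\delta=1/4$. This is valid by (3). With probability at least $3/4$,
$$Y_j\ge gj/2-14\tau/g\qquad\text{for every }j.\tag{16}$$

Let $j_g=\lceil600\tau\iota/g^2\rceil$. If $g=0$, set $j_g=\infty$ and disregard (16). If $j=j_g\le B$, then
$$8\sqrt{H_k\,j\log(2j)}+14\tau/g\le\Big(\frac8{\sqrt{300}}+\frac{14}{600}\Big)gj<\frac{gj}2.$$
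Under (16), the reward test is therefore triggered by age $j_g$ whenever $j_g\le B$.

Put $j^*=\min\{j_g,B\}$. By (4), the events (15), (16) and $\{L_k\ge j^*\}$ hold together with probability at least $1/(4\sqrt{j^*})$. On their intersection, the pseudo-episode is the last one, or reaches the cap, or ends with the test triggered. In the third case (15) gives $D_{\ell_k}\ge1$, so it is informative by Lemma 5.3(ii). Since $j_g\le601\tau\iota/g^2$, this proves (14).

**Summation.** By posterior matching and Lemma 5.3(i), the expected number of $k\le K$ for which $\mathcal E$ or $\mathcal E^k$ lies outside $\mathcal M_{t_k}$ is at most $2/T\le1$. Summing (14) over $k$ gives
$$\mathbb EK\le4\sqrt B\,Q+1,\qquad\mathbb E\sum_{k\le K}g_k\le100\sqrt{\tau\iota}\,Q+1.\tag{17}$$

The test is not triggered before the last step of a pseudo-episode. So its final shortfall $Y_{\ell_k}$ is at most $1+8\sqrt{2\tau\iota L_k}\le13\sqrt{\tau\iota L_k}$. Hence
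$$\mathrm{Regret}(T)\le\sum_{k\le K}\Big(L_k(\lambda_{*,\mathcal E}-\lambda_k)^++13\sqrt{\tau\iota L_k}\Big).$$

The event $\{k\le K\}$ is determined before $\mathcal E^k$ is drawn. By posterior matching, $(\lambda_{*,\mathcal E}-\lambda_k)^+$ and $g_k$ have the same expectation on this event. Using the independence of $L_k$ together with (13) and (17),
$$\mathbb E[\mathrm{Regret}(T)]\le2\sqrt B\;\mathbb E\sum_{k\le K}g_k+26\,\iota\sqrt{\tau\iota}\;\mathbb EK=O\Big(\iota^{3/2}\sqrt{\tau B}\,\Big(d+\frac TB\Big)\Big).$$

Taking $B=T$ gives the first claim. Taking $B=\lceil T/(S^2A)\rceil$ gives the second when $T\ge S^2A$. For smaller $T$, regret is at most $T\le S\sqrt{AT}$. ∎

## E Proof of Lemma 5.3

(i) Condition on $\mathcal E$, and generate the successors of each pair $x$ in advance as an i.i.d. sequence. For the empirical law $\hat p$ of $n$ draws from $p$, the method of types gives
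$$\mathbb P\big(n\,\mathrm{KL}(\hat p\|p)>y\big)\le(n+1)^Se^{-y}$$
(Cover and Thomas, 2006, Theorem 11.2.1). For $y=4S\iota$ and $n\le T$, this is at most $(2SAT)^{-3}$. Take a union bound over all $x$ and $1\le n\le T$, and use $D\le\mathrm{KL}$ and $4S\iota/n\le\beta/(1+n)$. For unvisited pairs, $D\le2\le\beta$.

(ii) Since $\sqrt D$ is a metric, two members of $\mathcal M_{t_k}$ satisfy $D\le4\beta/(1+N_{t_k}(x))$ at every pair $x$. Sum this over $t\in E_k$.

(iii) The potential $\sum_x\log(1+N_t(x))$ is nondecreasing, starts at zero, and is at most $SA\iota$ at time $T$. Suppose pseudo-episode $k$ is informative and visits $x$ exactly $n_k(x)$ times. Then it raises the potential by
$$\sum_x\log\Big(1+\frac{n_k(x)}{1+N_{t_k}(x)}\Big)\ge\log\Big(1+\frac1{4\beta}\Big)\ge\frac1{5\beta}.$$
This can happen at most $5\beta SA\iota=d$ times. ∎
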